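\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Dynamic programming for penalized robust utility maximization:\\
a short proof via Fourier truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the robust investment game of Guo, Langren\'e, Loeper and
Ning. Their main result states that its value function obeys the Dynamic
Programming Principle at stopping times and is the only viscosity solution of
polynomial growth of a degenerate Hamilton--Jacobi--Bellman--Isaacs equation.
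We give a short self-contained proof, under weaker assumptions. One energy
inequality shows that a regularized equation is solved, up to a uniformly small
error, by trigonometric polynomials in the log-wealth. It\^o's formula for these
polynomials gives dynamic programming, and using them as test functions gives
uniqueness. The proof needs neither the Fleming--Souganidis theorem, nor the
Crandall--Ishii lemma, nor any existence or regularity theorem for partial
differential equations.
\end{abstract}

\noindent AMS subject classifications: 49L20, 49L25, 91A15, 91G80

\section{Introduction}

The subject of this paper is the value function of a robust investment problem
in continuous time. In the model of \citet{merton}, the investor knows the
covariance of the asset returns. \citet{glln} let an adversarial market choose
this covariance at the cost of a penalty, which leads to a zero-sum stochastic
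differential game. Their Theorems 1--3 state that the upper value of the game
satisfies the Dynamic Programming Principle (DPP) and is characterized by a
Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation. Following \citet{talay}, they
truncate the data and invoke the theory of \citet{fs} for the truncated game.
For uniqueness they refer to an adaptation of a comparison theorem in
\citet{pham}, which rests on the Crandall--Ishii lemma \citep{cil}. Most of the
difficulty lies in these two imported results.

Several routes to such theorems are known. \citet{fs} overcame the
measurability problems of the DPP with restricted strategies, discretized games
and the uniqueness of viscosity solutions. \citet{bl} used backward stochastic
differential equations and a Girsanov argument. \citet{sirbu} combined a
stochastic Perron method with a separate comparison theorem, for games in
feedback strategies. The closest works to ours are those which start from the
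equation and reach the game by verification. \citet{swiech} takes a viscosity
solution supplied by PDE theory, regularizes it by sup- and inf-convolution, and
adds an independent Brownian motion to remove the degeneracy.
\citet{krylov13,krylov14} obtains the DPP at stopping times for nondegenerate
games from regular solutions of Isaacs equations or of approximations to them.
All these works allow a multidimensional state, and all draw on substantial
results about fully nonlinear equations.

We also argue by verification. However, the log-wealth is a scalar process whose
coefficients depend only on the controls, and this allows three simplifications
which together remove the need for PDE theory. Firstly, a scalar diffusion can
be made nondegenerate by lengthening its volatility vector. No noise is added,
so the controls and strategies remain those of the original game.

Secondly, verification only requires a smooth function with a small residual.
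We obtain one by keeping finitely many Fourier modes, that is, by solving an
ordinary differential equation. The good behaviour of nonlinear parabolic
equations in one space variable is classical \citep{kruzhkov}, and the energy
inequality we need comes from testing with a second derivative, as in the
stability analysis of finite difference schemes by \citet{bpr}.

Thirdly, the same smooth functions give the comparison principle. We use the
quadratic penalization familiar from vanishing viscosity estimates \citep{cl}.
Since one of the two functions being compared is smooth, the second derivative
test of calculus takes the place of the Crandall--Ishii lemma.

Section \ref{sec:form} describes the game, and Section \ref{sec:approx}
constructs the smooth approximations. Sections \ref{sec:dpp} and \ref{sec:visc}
contain Theorems \ref{thm:dpp}--\ref{thm:comp}, which imply the theorems with
the same numbers in \citet{glln}. As a complement, Section \ref{sec:value} shows
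that the upper and lower values agree. The longer proofs are collected in the
Appendices.

\section{Problem formulation}\label{sec:form}

Fix a horizon $T>0$, an interest rate $r\in\R$, a drift $\mu\in\R^d$ and a
weight $\lambda_0>0$. Let $A\subset\R^d$ be a nonempty compact set of
allocations, and $B$ a nonempty compact set of symmetric positive semi-definite
$d\times d$ matrices. For each initial time $t$, let $W$ be the canonical
$d$-dimensional Brownian motion on $[t,T]$, with its augmented filtration.

\begin{defn}
The sets $\mathcal A$ and $\mathcal B$ of admissible controls consist of the
progressively measurable processes on $[t,T]$ with values in $A$ and $B$
respectively. As in \citet{fs}, equality of controls is understood
$ds\otimes d\mathbb P$-almost everywhere. The set $\mathcal N$ of strategies of
the investor consists of the maps $\Gamma:\mathcal B\to\mathcal A$ such that,
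for every $s$, controls which agree on $[t,s]$ have images which agree on
$[t,s]$. The set $\mathcal M$ of strategies $\Delta:\mathcal A\to\mathcal B$ of
the market is defined symmetrically.
\end{defn}

For $a\in A$ and $\Sigma\in B$, write
\[
b(a)=r+a^\intercal(\mu-r\mathbf 1),\qquad \gamma(a,\Sigma)=\Sigma^{1/2}a,\qquad
\beta(a,\Sigma)=b(a)-\tfrac12|\gamma(a,\Sigma)|^2 .
\]
Under controls $(\alpha,\Sigma)$, the wealth solves
$dX_s=X_s\,[\,b(\alpha_s)ds+\gamma(\alpha_s,\Sigma_s)^\intercal dW_s]$ with
$X_t=x\in\R$. Thus
\begin{equation}\label{eq:Z}
X_s=xe^{Z_s},\qquad
Z_s=\int_t^s\beta(\alpha_u,\Sigma_u)\,du
   +\int_t^s\gamma(\alpha_u,\Sigma_u)^\intercal dW_u .
\end{equation}

\subsection{Value function and HJBI equation}

Given a utility $U:\R\to\R$ and a penalty $F:B\to\R$, the upper value is
\[
\bar v(t,x)=\sup_{\Gamma\in\mathcal N}\inf_{\Sigma\in\mathcal B}
\E\Bigl[\lambda_0\int_t^TF(\Sigma_s)\,ds+U(X_T)\Bigr].
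\]
In all expressions of this form, the state is driven by
$(\Gamma(\Sigma),\Sigma)$. The HJBI equation is
\begin{gather}
v_t+H(x,v_x,v_{xx})=0\quad\text{in }[0,T)\times\R,\label{eq:hjbi}\\
H(x,p,M)=\min_{\Sigma\in B}\max_{a\in A}
\bigl\{\lambda_0F(\Sigma)+b(a)xp+\tfrac12a^\intercal\Sigma a\,x^2M\bigr\}.
\notag
\end{gather}

\begin{defn}
An upper semicontinuous $u:[0,T]\times\R\to\R$ is a viscosity subsolution of
\eqref{eq:hjbi} if, for every smooth $\phi$, we have
$\phi_t+H(x,\phi_x,\phi_{xx})\ge0$ at each local maximum of $u-\phi$ in
$[0,T)\times\R$. Supersolutions are lower semicontinuous and satisfy the reverse
inequality at local minima. A viscosity solution is both.
\end{defn}

\subsection{Assumptions}

The following is our only standing assumption.

\begin{assumption}\label{ass}
The functions $U$ and $F$ are continuous, and $|U(x)|\le C(1+|x|^k)$ for some
$C,k>0$.
\end{assumption}

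It follows from the assumptions of \citet{glln}, who also take $A$, $B$ and $F$
convex and $U$ increasing, concave and locally Lipschitz. The volatility
$\gamma$ is allowed to vanish. The constant $C$ may change from line to line.

\section{Smooth approximate solutions}\label{sec:approx}

\subsection{Logarithmic coordinates}

Fix $x\in\R$, possibly negative or zero, and set
\[
g(y)=U(xe^y),\qquad V(t,y)=\bar v(t,xe^y),\qquad
G(p,M)=\min_{\Sigma\in B}\max_{a\in A}
\bigl\{\lambda_0F(\Sigma)+\beta p+\tfrac12|\gamma|^2M\bigr\}.
\]
The function $G$ is nondecreasing in $M$, and is Lipschitz in each variable with
some constant $L$. If $\psi(t,y)=\phi(t,xe^y)$, the chain rule gives
\begin{equation}\label{eq:chain}
G(\psi_y,\psi_{yy})=H(xe^y,\phi_x,\phi_{xx}).
\end{equation}

For continuous functions $\varphi^\eps$ on $[0,T]\times\R$, $0<\eps\le1$, we
write $\varphi^\eps\Rightarrow\varphi$ if $\varphi^\eps\to\varphi$ locally
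uniformly as $\eps\to0$ and $|\varphi^\eps(t,y)|\le Ce^{k|y|}$ with $C$
independent of $\eps$. Functions of $y$ alone are viewed as constant in time.

There are real trigonometric polynomials $g^\eps$, of period $4/\eps$, such that
$g^\eps\Rightarrow g$. Indeed, multiply $g$ by a continuous cutoff with values
in $[0,1]$ which equals $1$ on $[-1/\eps,1/\eps]$ and $0$ at $\pm2/\eps$. Extend
the product periodically from $[-2/\eps,2/\eps]$, which preserves the bound
$Ce^{k|y|}$, and approximate it uniformly within $\eps$ by Weierstrass' theorem.

\begin{prop}\label{prop:smooth}
Let $G_\eps(p,M)=G(p,M)+\frac12\eps^2M$. For each $\eps\in(0,1]$ there is a
smooth function $w^\eps$ on $[0,T]\times\R$, periodic in $y$, such that
\begin{equation}\label{eq:res}
\bigl|w^\eps_t+G_\eps(w^\eps_y,w^\eps_{yy})\bigr|\le\eps,\qquad
w^\eps(T,\cdot)=g^\eps .
\end{equation}
\end{prop}

\begin{proof}
This is proved in Appendix \ref{app:smooth}.
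\end{proof}

\subsection{A nondegenerate game on the same probability space}

To realize $G_\eps$ as the Hamiltonian of a game, fix a unit vector
$e_1\in\R^d$ and put, for $0\le\eps\le1$,
\[
\gamma_\eps=\sqrt{|\gamma|^2+\eps^2}\;\frac{\gamma}{|\gamma|}
\quad\text{if }\gamma\ne0,\qquad
\gamma_\eps=\eps e_1\quad\text{if }\gamma=0 .
\]
This is a bounded Borel function of $(a,\Sigma)$, with
$|\gamma_\eps|^2=|\gamma|^2+\eps^2$ and $|\gamma_\eps-\gamma|\le\eps$. Define
$Z^\eps$ by the integrals in \eqref{eq:Z}, with the same $\beta$ and with
$\gamma_\eps$ in place of $\gamma$. For every $j>0$,
\begin{equation}\label{eq:mom}
\E|Z^\eps_\tau-Z_\tau|^2\le\eps^2T,\qquad \E\,e^{j|Z^\eps_\tau|}\le C_j,
\end{equation}
uniformly in $\eps$, in $t$, in the controls and in the stopping time
$\tau\in[t,T]$. The first bound is It\^o's isometry. The second holds because
$e^{\pm jZ^\eps}$ is at most a constant times an exponential martingale. We set
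\[
S^\eps_{t,\tau}\varphi(y)=\sup_{\Gamma\in\mathcal N}\inf_{\Sigma\in\mathcal B}
\E\Bigl[\lambda_0\int_t^\tau F(\Sigma_s)\,ds+\varphi(\tau,y+Z^\eps_\tau)\Bigr],
\]
so that $V(t,y)=S^0_{t,T}g(y)$. The next proposition is an approximate DPP for
$w^\eps$.

\begin{prop}\label{prop:verif}
For all $\eps\in(0,1]$, all $(t,y)$ and all stopping times $\tau\in[t,T]$,
\[
\bigl|S^\eps_{t,\tau}w^\eps(y)-w^\eps(t,y)\bigr|\le2\eps T .
\]
\end{prop}

\begin{proof}
This is proved in Appendix \ref{app:verif}.
\end{proof}

\begin{prop}\label{prop:stab}
If $\varphi^\eps\Rightarrow\varphi$, then
$|S^\eps_{t,\tau}\varphi^\eps(y)|\le Ce^{k|y|}$ with $C$ independent of
$\eps,t,\tau$, and $S^\eps_{t,\tau}\varphi^\eps(y)\to S^0_{t,\tau}\varphi(y)$
uniformly in $t$, $\tau$ and bounded $y$.
\end{prop}

\begin{proof}
The bound follows from \eqref{eq:mom}. Let
$D_\eps=\varphi^\eps(\tau,y+Z^\eps_\tau)-\varphi(\tau,y+Z_\tau)$. By
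\eqref{eq:mom}, local uniform convergence and the continuity of $\varphi$, the
variables $D_\eps$ are bounded in $L^2$ and tend to $0$ in probability,
uniformly in the controls, $t$, $\tau$ and bounded $y$. Hence $\E|D_\eps|\to0$
with the same uniformity. The two sup-infs differ by at most the supremum of
$\E|D_\eps|$ over the controls.
\end{proof}

\section{Dynamic programming principle}\label{sec:dpp}

The first main result now follows by passing to the limit twice in Proposition
\ref{prop:verif}.

\begin{thm}[Dynamic Programming Principle]\label{thm:dpp}
Under Assumption \ref{ass}, for every $(t,x)\in[0,T]\times\R$ and every stopping
time $\tau$ with values in $[t,T]$,
\begin{equation}\label{eq:dpp}
\bar v(t,x)=\sup_{\Gamma\in\mathcal N}\inf_{\Sigma\in\mathcal B}
\E\Bigl[\lambda_0\int_t^\tau F(\Sigma_s)\,ds+\bar v(\tau,X_\tau)\Bigr].
\end{equation}
\end{thm}

\begin{proof}
Proposition \ref{prop:verif} at the terminal time gives
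$|S^\eps_{t,T}g^\eps(y)-w^\eps(t,y)|\le2\eps T$. Since $g^\eps\Rightarrow g$,
Proposition \ref{prop:stab} yields
\begin{equation}\label{eq:conv}
w^\eps\Rightarrow V .
\end{equation}
In particular $V$ is continuous. We may now apply Proposition \ref{prop:stab} to
$w^\eps$ and let $\eps\to0$ in Proposition \ref{prop:verif} for a general
$\tau$. This gives $V(t,y)=S^0_{t,\tau}V(y)$, which at $y=0$ is \eqref{eq:dpp}.
\end{proof}

\section{Viscosity solution of the HJBI equation}\label{sec:visc}

Logarithmic coordinates do not cover a neighbourhood of zero wealth, so we
record two facts about that point. Since zero is absorbing,
$\bar v(t,0)=U(0)+(T-t)\lambda_0\min_BF$. Also, if we fix an even integer $n>k$,
then for every $\eta>0$ there is $K_\eta>0$ such that
\begin{equation}\label{eq:zero}
|U(x)-U(0)|\le\eta+K_\eta x^n\qquad\text{for all }x\in\R .
\end{equation}

\subsection{Existence of a viscosity solution}

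\begin{thm}\label{thm:visc}
Under Assumption \ref{ass}, the function $\bar v$ is continuous, has polynomial
growth, and is a viscosity solution of \eqref{eq:hjbi} with
$\bar v(T,\cdot)=U$.
\end{thm}

\begin{proof}
The terminal condition holds by definition. By \eqref{eq:conv} with $x=\pm1$,
$\bar v$ is continuous away from zero wealth. By \eqref{eq:mom} and
\eqref{eq:zero}, $|\bar v(t,x)-\bar v(t,0)|\le\eta+C_nK_\eta x^n$. This gives
continuity at zero wealth and polynomial growth.

Let $\bar v-\phi$ have a local maximum at $(t_0,x)\in[0,T)\times\R$. Use this
$x$ in Section \ref{sec:approx}, and put
$\psi(t,y)=\phi(t,xe^y)+(t-t_0)^2+y^4$. Then $V-\psi$ has a strict local maximum
at $(t_0,0)$. By \eqref{eq:conv}, for small $\eps$ the function $w^\eps-\psi$
has a local maximum at a point tending to $(t_0,0)$. At that point
$w^\eps_t\le\psi_t$, $w^\eps_y=\psi_y$ and $w^\eps_{yy}\le\psi_{yy}$, so
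\eqref{eq:res} gives $\psi_t+G_\eps(\psi_y,\psi_{yy})\ge-\eps$. Letting
$\eps\to0$ and using \eqref{eq:chain}, we get
$\phi_t+H(x,\phi_x,\phi_{xx})\ge0$ at $(t_0,x)$. For a local minimum, subtract
$(t-t_0)^2+y^4$ instead and reverse the inequalities.
\end{proof}

\subsection{Comparison principle}

\begin{thm}[Comparison Principle]\label{thm:comp}
Let $F$ be continuous. Let $u$ be a viscosity subsolution and $v$ a viscosity
supersolution of \eqref{eq:hjbi}, both of polynomial growth. If
$u(T,\cdot)\le v(T,\cdot)$, then $u\le v$ on $[0,T]\times\R$.
\end{thm}

\begin{proof}
This is proved in Appendix \ref{app:comp}.
\end{proof}

By Theorems \ref{thm:visc} and \ref{thm:comp}, $\bar v$ is the only viscosity
solution of \eqref{eq:hjbi} with polynomial growth and terminal value $U$.

\section{Existence of a value for the differential game}\label{sec:value}

The lower value of the game is
\[
\underline v(t,x)=\inf_{\Delta\in\mathcal M}\sup_{\alpha\in\mathcal A}
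\E\Bigl[\lambda_0\int_t^TF(\Delta(\alpha)_s)\,ds+U(X_T)\Bigr],
\]
where $X$ is driven by $(\alpha,\Delta(\alpha))$. Convexity is needed only to
identify it with $\bar v$.

\begin{cor}\label{cor:value}
In addition to Assumption \ref{ass}, let $A$, $B$ and $F$ be convex and let $U$
be concave. Then $\underline v=\bar v$.
\end{cor}

\begin{proof}
This is proved in Appendix \ref{app:value}.
\end{proof}

Propositions 1 and 2 of \citet{glln} also discuss a static game, in which
neither player uses strategies. That game does not enter their three theorems,
and we make no claim about it.

\section{Conclusion}

We have derived the DPP, the viscosity property and the comparison principle
from a single family of trigonometric polynomials. The results hold for every
continuous utility of polynomial growth, every continuous penalty and all real
initial wealths, with no nondegeneracy condition. The gain in simplicity comes
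from the structure of the wealth process. The definition of $\gamma_\eps$ and
the energy inequality both use that the state is scalar, so the method does not
replace the general theory of games with a multidimensional state. The number of
risky assets is unrestricted.

\appendix
\section{Appendices}

\subsection{Proof of Proposition \ref{prop:smooth}}\label{app:smooth}

\begin{proof}
Fix $\eps$, and put $\nu=\eps^2/2$ and $\Lambda=L+1$. Mollifying $G_\eps$ gives
a smooth function $Q(p,M)$ with
\[
|Q-G_\eps|\le\eps/2,\qquad |Q_p|\le\Lambda,\qquad \nu\le Q_M\le\Lambda .
\]
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of
$L^2$ over one period of $g^\eps$. For $N>\deg g^\eps$, let $\Pi$ be the
orthogonal projection onto the trigonometric polynomials of degree at most $N$.
It commutes with $\partial_y$. The problem
\begin{equation}\label{eq:ode}
w_t+\Pi f=0,\qquad f=Q(w_y,w_{yy}),\qquad w(T,\cdot)=g^\eps
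\end{equation}
is an ordinary differential equation in the finite-dimensional range of $\Pi$,
with a smooth and globally Lipschitz vector field. It therefore has a smooth
solution on $[0,T]$. Below, $C$ may depend on $\eps$ and $g^\eps$, but not on
$N$ or $t$.

Differentiating \eqref{eq:ode} shows that both $q=w_t$ and $q=w_y$ satisfy
$q_t+\Pi(Q_pq_y+Q_Mq_{yy})=0$. As $q_{yy}$ lies in the range of $\Pi$,
\begin{equation}\label{eq:energy}
\frac12\frac{d}{dt}\|q_y\|^2=-\langle q_t,q_{yy}\rangle
=\langle Q_pq_y+Q_Mq_{yy},q_{yy}\rangle
\ge\nu\|q_{yy}\|^2-\Lambda\|q_y\|\,\|q_{yy}\| .
\end{equation}
The right side is at least $-\Lambda^2\|q_y\|^2/(4\nu)$, so Gronwall's
inequality gives $\|q_y(t)\|\le C\|q_y(T)\|$. At time $T$ we have
$w_{yy}=g^\eps_{yy}$ and
$\|w_{ty}\|\le\|\partial_yQ(g^\eps_y,g^\eps_{yy})\|$. Hence
\[
\|w_{yy}\|+\|w_{ty}\|\le C\quad\text{on }[0,T].
\]
For $q=w_y$, the second expression in \eqref{eq:energy} is at most
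$\|w_{ty}\|\,\|w_{yyy}\|$, and so
$\nu\|w_{yyy}\|\le\|w_{ty}\|+\Lambda\|w_{yy}\|\le C$. It follows that
$\|f_y\|\le\Lambda(\|w_{yy}\|+\|w_{yyy}\|)\le C$. By the Cauchy--Schwarz
inequality and Parseval's identity for the Fourier coefficients $\hat f_j$,
\[
|w_t+f|=|f-\Pi f|\le\sum_{|j|>N}|\hat f_j|
\le\Bigl(\sum_{|j|>N}j^{-2}\Bigr)^{1/2}\Bigl(\sum_jj^2|\hat f_j|^2\Bigr)^{1/2}
\le\frac{C}{\sqrt N}.
\]
Choose $N$ so large that this is at most $\eps/2$, and take $w^\eps=w$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:verif}}\label{app:verif}

\begin{proof}
We use feedback controls frozen on a time grid, as in \citet{swiech} and
\citet[Section 3]{krylov13}. Write $w=w^\eps$, $Y=y+Z^\eps$ and
\[
\ell(s,z,a,\Sigma)=\lambda_0F(\Sigma)
+\bigl(w_t+\beta(a,\Sigma)w_y+\tfrac12|\gamma_\eps(a,\Sigma)|^2w_{yy}\bigr)(s,z).
\]
The function $\ell$ is continuous, because $|\gamma_\eps|^2=|\gamma|^2+\eps^2$.
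It is Lipschitz in $(s,z)$ uniformly in $(a,\Sigma)$, because $w$ is smooth and
periodic. By \eqref{eq:res}, $|\min_\Sigma\max_a\ell|\le\eps$. Hence there are
Borel maps $\hat a(s,z,\Sigma)\in A$ and $\hat\Sigma(s,z)\in B$ with
\[
\ell\bigl(s,z,\hat a(s,z,\Sigma),\Sigma\bigr)>-2\eps,\qquad
\max_{a\in A}\ell\bigl(s,z,a,\hat\Sigma(s,z)\bigr)<2\eps :
\]
in each case, take the first term of a fixed dense sequence which satisfies the
inequality.

Take a grid $t=t_0<\dots<t_m=T$ of mesh $\delta\le1$, and write $[s]=t_i$ for
$s\in(t_i,t_{i+1}]$. It\^o's formula and the bound
$\E|Y_s-Y_{[s]}|\le C\sqrt\delta$ give, uniformly in the controls,
\begin{align}
\E\Bigl[\lambda_0\int_t^\tau F(\Sigma_s)\,ds+w(\tau,Y_\tau)\Bigr]-w(t,y)
&=\E\int_t^\tau\ell(s,Y_s,\alpha_s,\Sigma_s)\,ds\notag\\
&=\E\int_t^\tau\ell([s],Y_{[s]},\alpha_s,\Sigma_s)\,ds+O(\sqrt\delta).
\label{eq:ito}
\end{align}

For the lower bound, define $\Gamma(\Sigma)_s=\hat a([s],Y_{[s]},\Sigma_s)$
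successively on the intervals of the grid. This is possible because $Y_{t_i}$
depends only on the controls up to time $t_i$, and for the same reason
$\Gamma\in\mathcal N$. For every $\Sigma$, the last integrand in \eqref{eq:ito}
exceeds $-2\eps$.

For the upper bound, let $\Gamma\in\mathcal N$ be arbitrary and start from any
$\Sigma^0\in\mathcal B$. Given $\Sigma^i$, let $Y^i$ be the state under
$(\Gamma(\Sigma^i),\Sigma^i)$. Let $\Sigma^{i+1}$ equal $\Sigma^i$ on $[t,t_i]$
and $\hat\Sigma(t_i,Y^i_{t_i})$ on $(t_i,T]$. The final control
$\Sigma=\Sigma^m$ agrees with $\Sigma^i$ on $[t,t_i]$, and therefore so do their
images under $\Gamma$. Thus the state under $(\Gamma(\Sigma),\Sigma)$ satisfies
$Y_{t_i}=Y^i_{t_i}$ almost surely, and $\Sigma_s=\hat\Sigma([s],Y_{[s]})$. For
this response to $\Gamma$, the last integrand in \eqref{eq:ito} is less than
$2\eps$.

Altogether $|S^\eps_{t,\tau}w(y)-w(t,y)|\le2\eps T+O(\sqrt\delta)$, and we let
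$\delta\to0$ with $\eps$ fixed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:comp}}\label{app:comp}

\begin{proof}
Suppose first that $u(T,\cdot)\le U\le v(T,\cdot)$ for some continuous $U$. Let
$k$ be a growth exponent for $u$ and $v$, hence for $U$, and let $n>k$ be even.
We show that $u\le\bar v\le v$, where $\bar v$ is the upper value for this $U$.
Put $c=1+L(n+n^2)$.

\medskip\noindent\emph{Step 1: $u\le\bar v$ at nonzero wealth.}
Fix $x\ne0$. By \eqref{eq:chain}, $\hat u(t,y)=u(t,xe^y)$ is a viscosity
subsolution of $\hat u_t+G(\hat u_y,\hat u_{yy})=0$. The function
$\chi=e^{c(T-t)}\cosh(ny)$ satisfies $\chi_t+L(|\chi_y|+|\chi_{yy}|)\le-1$.
Suppose that $\hat u>V$ at some point, and choose $\eta>0$ such that
$\hat u-V-\eta\chi>\eta$ there. On $[0,T]\times\R\times[-1,1]$, consider
\[
\Phi_\eps(t,y,z)=\hat u(t,y)-w^\eps(t,y+z)-\eta\chi(t,y)-\frac{z^2}{2\eps}.
\]
This function is upper semicontinuous. By \eqref{eq:conv}, it is at most
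$Ce^{k|y|}-\eta\cosh(ny)-z^2/(2\eps)$, and its supremum exceeds $\eta$ for small
$\eps$. So it has a maximizer $(t_\eps,y_\eps,z_\eps)$, with $y_\eps$ bounded
and $z_\eps\to0$. Moreover $t_\eps<T$ for small $\eps$, since
$\Phi_\eps(T,y_\eps,z_\eps)\le g(y_\eps)-g^\eps(y_\eps+z_\eps)\to0$.

The second derivative test in $z$ gives $w^\eps_{yy}\ge-1/\eps$ at
$(t_\eps,y_\eps+z_\eps)$. Using $w^\eps(t,y+z_\eps)+\eta\chi(t,y)$ as a test
function for $\hat u$, and then \eqref{eq:res}, we obtain
\begin{align*}
0&\le w^\eps_t+\eta\chi_t+G(w^\eps_y+\eta\chi_y,\,w^\eps_{yy}+\eta\chi_{yy})\\
 &\le w^\eps_t+G(w^\eps_y,w^\eps_{yy})-\eta
 \;\le\;\eps-\tfrac12\eps^2w^\eps_{yy}-\eta\;\le\;\tfrac32\eps-\eta .
\end{align*}
This is impossible for small $\eps$.

\medskip\noindent\emph{Step 2: $u\le\bar v$ at zero wealth.}
Let $\eta>0$, take $K_\eta$ from \eqref{eq:zero}, and set
\[
\phi(t,x)=\bar v(t,0)+\eta(1+T-t)+\rho(t,x),\qquad
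\rho(t,x)=K_\eta e^{c(T-t)}x^n .
\]
Since $G(0,0)=\lambda_0\min_BF$, \eqref{eq:chain} gives
\[
\phi_t+H(x,\phi_x,\phi_{xx})=-G(0,0)-\eta-c\rho+G(n\rho,n^2\rho)\le-\eta .
\]
As $n>k$, the function $u-\phi$ attains its maximum on $[0,T]\times\R$. By the
subsolution property it can do so only at time $T$, where $u\le U\le\phi$. Hence
$u(t,0)\le\bar v(t,0)+\eta(1+T)$, and we let $\eta\to0$.

\medskip\noindent\emph{Step 3: $\bar v\le v$.}
Both arguments are symmetric. In Step 1, minimize
$v(t,xe^y)-w^\eps(t,y+z)+\eta\chi+z^2/(2\eps)$. Then $w^\eps_{yy}\le1/\eps$, and
the supersolution property gives the contradiction $0\ge\eta-\frac32\eps$. In
Step 2, use $\bar v(t,0)-\eta(1+T-t)-\rho$ in place of $\phi$.

\medskip\noindent\emph{Step 4: general terminal values.}
Let $\eta>0$. By semicontinuity, each $x_0$ has a neighbourhood on which the
constant $u(T,x_0)$ lies between $u(T,\cdot)-\eta$ and $v(T,\cdot)+\eta$. Gluing
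these constants with a partition of unity gives a continuous $U$ between the
same two functions. Steps 1--3, applied to the subsolution $u-\eta$ and the
supersolution $v+\eta$, yield $u-\eta\le v+\eta$. Let $\eta\to0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:value}}\label{app:value}

\begin{proof}
Let $\tilde H$ be defined as $H$, with $\max_a\min_\Sigma$ in place of
$\min_\Sigma\max_a$. The preceding proofs apply with the players exchanged; in
Appendix \ref{app:verif} the selectors become $\hat a(s,z)$ and
$\hat\Sigma(s,z,a)$. So $\underline v$ is the only viscosity solution of
$v_t+\tilde H(x,v_x,v_{xx})=0$ with polynomial growth and terminal value $U$.
Since $\tilde H\le H$, the function $\bar v$ is a supersolution of this
equation. It remains to show that it is a subsolution.

First, $\bar v(t,\cdot)$ is concave on $(0,\infty)$ and on $(-\infty,0)$, by the
usual mixing of portfolios \citep[see][]{pham}. Let $x_1,x_2$ lie in the same
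half-line and let $\Gamma_1,\Gamma_2\in\mathcal N$. Let $X^i$ be the wealth
started from $x_i$ under $(\Gamma_i(\Sigma),\Sigma)$. As $A$ is convex,
\[
\Gamma(\Sigma)=\frac{X^1\Gamma_1(\Sigma)+X^2\Gamma_2(\Sigma)}{X^1+X^2}
\]
is a strategy, and from $(x_1+x_2)/2$ it produces the wealth $(X^1+X^2)/2$.
Concavity of $U$ gives midpoint concavity of $\bar v(t,\cdot)$, and continuity
gives concavity.

Now let $\bar v-\phi$ have a local maximum, equal to $0$, at $(t,x)$ with $t<T$.
If $x^2\phi_{xx}\le0$ there, the expression in the definition of $H$ is
continuous, concave in $a$ and convex in $\Sigma$, on a product of compact convex
sets. For such a function the minimum and maximum commute \citep{sion}. Hence
$\phi_t+\tilde H=\phi_t+H\ge0$ at $(t,x)$.

Otherwise $x\ne0$ and $\phi_{xx}>0$. In \eqref{eq:dpp}, take $\tau=t+\delta$ and
bound the infimum by letting the market hold a minimizer of $F$. Uniformly in
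$\alpha$,
\[
\E X_{t+\delta}=x+x\,\E\int_t^{t+\delta}b(\alpha_s)\,ds+O(\delta^{3/2}).
\]
For small $\delta$, Jensen's inequality therefore gives
\[
\phi(t,x)-\delta\lambda_0\min_BF
\le\sup_\alpha\bar v(t+\delta,\E X_{t+\delta})
\le\sup_\alpha\phi(t+\delta,\E X_{t+\delta}).
\]
Subtracting $\phi(t,x)$, dividing by $\delta$ and letting $\delta\to0$, we find
\[
0\le\phi_t+\lambda_0\min_BF+\max_{a\in A}b(a)x\phi_x
=\phi_t+\tilde H(x,\phi_x,0)\le\phi_t+\tilde H(x,\phi_x,\phi_{xx}).\qedhere
\]
\end{proof}

\end{document}
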